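# On the condition number of Fourier submatrices indexed by arithmetic progressions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Urschel proved that a submatrix of the $N\times N$ discrete Fourier matrix with contiguous columns has condition number at most $\exp(2GN/\pi+O(1))$, where $G$ is Catalan's constant. We determine how far this bound can be improved when the rows form an arithmetic progression whose stride $a$ is coprime to $N$. For square submatrices of every size, we prove upper and lower bounds that match up to a factor $N^{O(1)}$. If $a/N=[0;a_1,\ldots,a_k]$, then the largest condition number over all sizes is
$$N^{-1/2}\exp\Big(\tfrac{2G}{\pi}(a_1+\cdots+a_k)+O(k)\Big).$$
For most strides this equals $N^{(24G/\pi^3+o(1))\log\log N}$, which is superpolynomial. When $k$ is fixed and every $a_i$ tends to infinity, we also find the constant factor. In the contiguous case it is $2^{-3/2}$, which answers a question of Shah and Urschel.

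## 1. Introduction

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$, and let
$$F=\big(e(jl/N)\big)_{j,l=0}^{N-1}$$
be the discrete Fourier matrix. Recovering a signal with known support from some of its Fourier coefficients means inverting a submatrix $F_{S,T}$, and the attainable accuracy depends on the spectral condition number $\kappa(F_{S,T})$. Exponential lower bounds for contiguous submatrices were given by Moitra [9], Pan [10], and Barnett [3]. Shah and Urschel [14] then found the exact rate in the square case. Let
$$\rho(\alpha)=\frac2\pi\int_0^{\pi\alpha/2}\log\cot\phi\,d\phi,\qquad 0\le\alpha\le1.$$
This function satisfies $\rho(\alpha)=\rho(1-\alpha)$ and increases on $[0,\frac12]$ to $\rho(\frac12)=2G/\pi$. They proved that a contiguous $n\times n$ submatrix with $\alpha=n/N\in(0,1)$ has
$$\log\kappa=N\rho(\alpha)-\tfrac12\log N+O\big(|\log\alpha(1-\alpha)|\big).\tag{1.1}$$
They also proved $\log\kappa\le 2GN/\pi+O(1)$ for contiguous columns and arbitrary rows [14, Corollaries 1.2 and 1.3].

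A natural remedy for this ill-conditioning is to sample with a stride. Sparse Fourier algorithms, for example, choose a stride to spread out the nodes of a Vandermonde system [11]. Here we ask how much a stride can gain for a contiguous block.

If $S$ and $T$ are $n$-term progressions modulo $N$ with differences $d_1$ and $d_2$, then $F_{S,T}$ agrees, up to permutations and unitary diagonal factors, with
$$V_n(\theta)=\big(e(jl\theta)\big)_{j,l=0}^{n-1},\qquad \theta=d_1d_2/N.$$
This is also the matrix of the chirp $z$-transform on the unit circle [12], whose inversion was studied numerically by Sukhoy and Stoytchev [16]. It is singular when $n$ exceeds the reduced denominator of $\theta$. We therefore take $\theta=a/N$ with $1\le a<N$, $\gcd(a,N)=1$, and $n\le N$.

The answer is given by the Euclidean algorithm. Let $r_0=N$, $r_1=a$, and
$$r_{i-1}=a_ir_i+r_{i+1},\qquad 0\le r_{i+1}<r_i\qquad(1\le i\le k),$$
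ending with $r_k=1$ and $r_{k+1}=0$. Thus $a/N=[0;a_1,\ldots,a_k]$. Write $\{x\}$ for the fractional part of $x$ and $\langle x\rangle$ for its distance to $\mathbb Z$. Implied constants are absolute, except in Section 5.

**Theorem 1.1.** *Let $1\le a<N$ be coprime, $1\le n\le N$, and $\alpha_i=\{nr_i/N\}$. Then*
$$\log\kappa\big(V_n(a/N)\big)=\sum_{i=1}^k a_i\,\rho(\alpha_i)-\frac12\log N+O(\mathcal E),\qquad \mathcal E=\sum_{i=1}^k\log\min\Big(2a_i,\frac1{\langle\alpha_i\rangle}\Big).$$

We always have $\mathcal E=O(\log N)$, because $\prod a_i\le N$ and $k=O(\log N)$. For $a=1$ the algorithm has one step, with $a_1=N$ and $r_1=1$, and the theorem reduces to (1.1) with the same error term. In general, each step of the algorithm contributes as much as one contiguous block of a Fourier matrix of order $a_i$.

Optimizing and averaging over the size gives the following. Set
$$K(a/N)=\max_{1\le n\le N}\kappa\big(V_n(a/N)\big),\qquad \Sigma(a/N)=a_1+\cdots+a_k.$$

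**Corollary 1.2.** *For coprime $1\le a<N$,*
$$\log K(a/N)=\frac{2G}\pi\,\Sigma(a/N)-\frac12\log N+O(k)$$
*and*
$$\frac1N\sum_{n=1}^N\log\kappa\big(V_n(a/N)\big)=\frac{7\zeta(3)}{2\pi^2}\,\Sigma(a/N)-\frac12\log N+O(k).$$

So the $N$ in the exponent $2GN/\pi$ may be replaced by the sum of the partial quotients, and the resulting bound is attained. A stride gives polynomial conditioning at all sizes exactly when $\Sigma(a/N)=O(\log N)$, as happens for consecutive Fibonacci numbers. Such strides are rare.

**Corollary 1.3.** *Let $a$ range over the integers in $[1,N)$ coprime to $N$.*

1. *If $a\not\equiv\pm1\pmod N$, then $\log K(a/N)\le GN/\pi+O(\log N)$. Equality holds for $a=2$ and odd $N$.*
2. *If $a$ is uniformly random, then, in probability as $N\to\infty$,*
$$\frac{\log K(a/N)}{\log N\log\log N}\longrightarrow\frac{24G}{\pi^3}\approx0.709.$$

There is a corresponding criterion for chirp $z$-transforms with a fixed irrational angle.

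**Corollary 1.4.** *Let $\theta=[0;a_1,a_2,\ldots]$ be irrational. Then $\kappa(V_n(\theta))$ is bounded by a polynomial in $n$ if and only if $\sup_k\frac1k(a_1+\cdots+a_k)<\infty$. This fails for almost every $\theta$.*

When all partial quotients are large, our upper and lower bounds agree asymptotically.

**Theorem 1.5.** *Fix $k\ge1$, and let $a/N=[0;a_1,\ldots,a_k]$ vary so that $\min_i a_i\to\infty$. If $\delta>0$ is fixed and $\delta\le\alpha_i\le1-\delta$ for all $i$, then*
$$\kappa\big(V_n(a/N)\big)\sim\frac{\Gamma}{2^{1+k/2}\sqrt N}\exp\Big(\sum_{i=1}^k a_i\rho(\alpha_i)\Big),\qquad \Gamma=\prod_{i=2}^k\Big(2\sin\frac{\pi\alpha_i}2\Big)^{\alpha_{i-1}-1}\Big(2\cos\frac{\pi\alpha_i}2\Big)^{-\alpha_{i-1}}.$$
*Moreover, $K(a/N)\sim 2^{-k-1/2}N^{-1/2}\exp\big(\frac{2G}\pi\Sigma(a/N)\big)$.*

In particular, the error $O(k)$ in the formula for $\log K$ cannot be replaced by $o(k)$. For $k=1$ and fixed $\alpha$, the error term in (1.1) tends to $-\frac32\log2\approx-1.04$. Its absolute value is the constant observed numerically, and left open, in [14]. As a check, for $N=256$ and $n=128$ the formula gives $1.50\times10^{63}$, and the value computed in [5] is $1.5\times10^{63}$.

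**Remark 1.6.** The general potential-theoretic estimate [14, Theorem 1.5] does not yield these results. With the uniform measure on the circle, its main term vanishes. Combined with the classical discrepancy bound for the points $ja/N$ [7], it gives $\log\kappa=O(\Sigma(a/N)\log N)$ and no lower bound.

**Remark 1.7.** Theorem 1.1 concerns square submatrices only. However, deleting only rows or only columns of a nonsingular matrix cannot increase its condition number. Hence $K(a/N)$ is also the maximum over all rectangular blocks with stride $a$.

As in [14], we begin with Lagrange interpolation. For our nodes it leads to Sudler products $\prod_{l\le j}|2\sin\pi l\theta|$, whose dependence on continued fractions has been studied in connection with the figure-eight knot. The idea of iterating a reciprocity formula for such products along the Euclidean algorithm is taken from Bettin and Drappeau [4]. Aistleitner and Borda [1] estimated the maximal Sudler product in terms of the sum of the partial quotients. Our reciprocity formula is a form of the functional equations of the double sine function [8, 15], and we include a proof. The additional work here is to estimate the operator norm of a matrix built from these products, with a loss at each step no larger than the error term in (1.1).

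In Section 2 we express the condition number through Sudler products. In Section 3 we factor these products along the Euclidean algorithm. Section 4 proves Theorem 1.1 and its corollaries, and Section 5 proves Theorem 1.5.

## 2. Condition numbers and Sudler products

Fix $1\le n\le N-1$, and put $w=e(a/N)$ and $V=V_n(a/N)$. Let $p(z)=\prod_{j<n}(z-w^j)$, and let
$$L_j(z)=\frac{p(z)}{(z-w^j)\,p'(w^j)}$$
be the Lagrange polynomials. Their coefficient vectors are the columns of $V^{-1}$. We study their values at the remaining roots of unity,
$$B=\big(L_j(w^m)\big)_{n\le m<N,\ 0\le j<n}.$$

**Lemma 2.1.** *We have $\kappa(V)=\|V\|\sqrt{(1+\|B\|^2)/N}$ and*
$$\sqrt{n/N}\,\|B\|\le\kappa(V)\le\sqrt2\,\|B\|.$$

*Proof.* The matrix $A=(w^{ml})_{0\le m<N,\,0\le l<n}$ has orthogonal columns of length $\sqrt N$, and $AV^{-1}$ is the identity stacked on $B$. Hence $N\|V^{-1}\|^2=1+\|B\|^2$.

Since $\sqrt n\le\|V\|\le\sqrt N$, it remains to show that $\|B\|\ge1$. The identity $\sum_jL_j=1$ gives $\|B\|^2\ge(N-n)/n$. The identity $\sum_{m=0}^{N-1}w^mL_j(w^m)=0$ gives $\sum_{m\ge n}w^mB_{mj}=-w^j$, and so $\|B\|^2\ge n/(N-n)$. ∎

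Define
$$P_j(\theta)=\prod_{l=1}^j|2\sin\pi l\theta|,\qquad P_0(\theta)=1.$$
It is convenient to index these products by half-integers. Let $\mathcal H=\{\frac12,\frac32,\ldots,N-\frac12\}$, and put $Q(t)=N^{-1/2}P_{t-1/2}(a/N)$ for $t\in\mathcal H$. From $\prod_{l=1}^{N-1}|1-w^l|=N$ we get $Q(t)Q(N-t)=1$. For $s,t\in\mathcal H$ with $s<n$ and $t<N-n$, set
$$u(s)=\frac1{Q(s)Q(n-s)},\qquad v(t)=\frac1{Q(t)Q(N-n-t)}.$$
We index the columns of $B$ by $s=n-j-\frac12$ and the rows by $t=m-n+\frac12$.

**Lemma 2.2.** *We have*
$$|B_{ts}|=\frac{u(s)v(t)}{N\,|2\sin(\pi(s+t)a/N)|}\qquad\text{and}\qquad\frac{\|u\|_2\|v\|_2}{2N}\le\|B\|\le\|B\|_F.$$

*Proof.* Directly, $|p'(w^j)|=P_jP_{n-1-j}=N/u(s)$ and $|p(w^m)|=P_m/P_{m-n}=v(t)$. Since $m-j=s+t$, the formula for the entries follows.

The matrix $\operatorname{diag}(w^m)B-B\operatorname{diag}(w^j)$ has norm at most $2\|B\|$. Its entries are $p(w^m)/p'(w^j)$, so it has rank one and norm $\|u\|_2\|v\|_2/N$. ∎

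## 3. Sudler products and the Euclidean algorithm

Our estimates use the rescaled Clausen function
$$\Lambda(x)=-\int_0^x\log|2\sin\pi y|\,dy=\frac1{2\pi}\sum_{m\ge1}\frac{\sin2\pi mx}{m^2}.$$
It is odd, has period $1$, and vanishes at $\frac12$. Differentiation shows that
$$\rho(\alpha)=2\Lambda\Big(\frac\alpha2\Big)+2\Lambda\Big(\frac{1-\alpha}2\Big).\tag{3.1}$$
Subsection 3.1 treats one step of the Euclidean algorithm, Subsection 3.2 iterates it, and Subsection 3.3 applies the result to $u$ and $v$.

### 3.1. A reciprocity formula

We recall that, for $0<y<1$,
$$\int_0^\infty\Big(\frac{\cosh((y-\frac12)\tau)}{\sinh(\tau/2)}-\frac2\tau\Big)\frac{d\tau}\tau=-\log(2\sin\pi y).\tag{3.2}$$
Indeed, the value at $y=\frac12$ and the derivative in $y$ are the standard integrals
$$\int_0^\infty\Big(\frac1{\sinh x}-\frac1x\Big)\frac{dx}x=-\log2,\qquad\int_0^\infty\frac{\sinh((y-\frac12)\tau)}{\sinh(\tau/2)}\,d\tau=-\pi\cot\pi y.\tag{3.3}$$
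For $0<\theta<1$ and $-\frac\theta2<y<1+\frac\theta2$, define the shifted logarithm of the double sine function by
$$g_\theta(y)=\int_0^\infty\Big(\frac{\sinh((y-\frac12)\tau)}{2\sinh(\tau/2)\sinh(\theta\tau/2)}-\frac{2y-1}{\theta\tau}\Big)\frac{d\tau}\tau.$$

**Lemma 3.1.** *For $0\le y\le1$,*
$$\Big|g_\theta(y)-\frac{\Lambda(y)}\theta\Big|\le\min\Big(\frac{\log2}2,\ \frac{\pi\theta}{24}|\cot\pi y|\Big).$$

*Proof.* Integrating (3.2) from $\frac12$ to $y$ gives an integral for $\Lambda(y)$. Subtracting,
$$g_\theta(y)-\frac{\Lambda(y)}\theta=-\int_0^\infty\frac{\sinh((y-\frac12)\tau)}{\sinh(\tau/2)}\Big(\frac1{\theta\tau}-\frac1{2\sinh(\theta\tau/2)}\Big)\frac{d\tau}\tau.$$
The first factor has modulus at most $1$, and the second lies in $[0,\theta\tau/24]$. Bounding either factor and applying (3.3) to the other proves the lemma. ∎

**Lemma 3.2.** *Let $0<\theta<1$ and $j\ge0$, and suppose that $l\theta\notin\mathbb Z$ for $1\le l\le j$. Write $(j+\frac12)\theta=m+y$ with $m\in\mathbb Z$ and $0\le y<1$. Then*
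$$P_j(\theta)=\theta^{-1/2}e^{-g_\theta(y)}P_m(1/\theta).$$

*Proof.* Write $g=g_\theta$. The addition formula for $\sinh$ and (3.2) give
$$g(x+\tfrac\theta2)-g(x-\tfrac\theta2)=-\log(2\sin\pi x)\qquad(0<x<1),\tag{3.4}$$
$$g(x+1)-g(x)=-\log\big(2\cos(\pi x/\theta)\big)\qquad(|x|<\tfrac\theta2).\tag{3.5}$$
Subtract (3.5) at $x-\frac\theta2$ from (3.4) at $x$, and let $x\downarrow0$. Since $g(1-x)=-g(x)$, we obtain $g(\frac\theta2)=\frac12\log\frac1\theta$. This is the case $j=0$.

Suppose the formula holds for $j-1$, with the pair $(m,y)$. Then $j\theta=m+y+\frac\theta2$, so $y+\frac\theta2\ne1$. If $y+\theta<1$, the formula for $j$ follows from (3.4) at $y+\frac\theta2$.

Otherwise the new pair is $(m+1,y')$ with $y'=y+\theta-1$, and we need
$$e^{-g(y)}\,|2\sin\pi j\theta|=e^{-g(y')}\,|2\sin(\pi(m+1)/\theta)|.$$
If $y+\frac\theta2<1$, apply (3.4) at $y+\frac\theta2$ and (3.5) at $y'$. If $y+\frac\theta2>1$, apply (3.5) at $y-1$ and (3.4) at $y-1+\frac\theta2$. In both cases the argument $x$ of (3.5) satisfies $x/\theta=j\pm\frac12-(m+1)/\theta$. Hence $\cos(\pi x/\theta)=|\sin(\pi(m+1)/\theta)|$, as required. ∎

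### 3.2. Digits

Put $\theta_i=r_i/r_{i-1}$, with $\theta_{k+1}=0$. Then
$$1/\theta_i=a_i+\theta_{i+1}\in[a_i,2a_i],\qquad\theta_1\cdots\theta_k=1/N.$$
For $t\in\mathcal H$, set $t_0=t$ and
$$t_i=\lfloor t_{i-1}\theta_i\rfloor+\tfrac12,\qquad y_i(t)=\{t_{i-1}\theta_i\},\qquad\epsilon_i(t)=t_i-\frac{tr_i}N,$$
with $\epsilon_0(t)=0$. We call $y_1(t),\ldots,y_k(t)$ the *digits* of $t$. Each $t_i$ is a half-integer in $(0,r_i)$, so $t_k=\frac12$.

**Lemma 3.3.** *The digits have the following properties.*

1. *$\log Q(t)=-\sum_{i=1}^k g_{\theta_i}(y_i(t))$.*
2. *$\epsilon_i=\theta_i\epsilon_{i-1}+\frac12-y_i$ and $|\epsilon_i|\le2$. Consequently $|t_{i-1}\theta_i-tr_i/N|\le2\theta_i$ and $\langle y_i(t)-tr_i/N\rangle\le2\theta_i$.*
3. *Fix a half-integer $t_i\in(0,r_i)$. Through the digit $y_i$, the possible values of $t_{i-1}$ correspond bijectively to a nonempty set $(c+\theta_i\mathbb Z)\cap[0,1)$, where $c$ depends on $t_i$.*

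*Proof.* For (1), apply Lemma 3.2 $k$ times, using $P_m(1/\theta_i)=P_m(\theta_{i+1})$. Its hypothesis holds because $\theta_i$ has denominator $r_{i-1}>t_{i-1}$.

The recurrence in (2) follows from the definitions, and it gives $|\epsilon_i|\le\frac12\sum_{j=1}^i r_i/r_j$. Since the remainders decrease and $r_{j-2}\ge2r_j$, this sum is at most $4$.

For (3), the possible values are the half-integers $t_{i-1}$ with $t_{i-1}\theta_i\in[t_i-\frac12,t_i+\frac12)$. All of them lie in $(0,r_{i-1})$. ∎

By (3), we can construct $t$ by choosing its digits in the order $y_k,\ldots,y_1$. We can also sum over the digits in the opposite order. If $f_i\ge0$, and the sum of $f_i$ over every set $(c+\theta_i\mathbb Z)\cap[0,1)$ lies in $[m_i,M_i]$, then
$$\prod_{i=1}^k m_i\le\sum_{t\in\mathcal H}\prod_{i=1}^k f_i(y_i(t))\le\prod_{i=1}^k M_i.\tag{3.6}$$

### 3.3. Estimating the entries

Let
$$\ell_i(x)=\log\min\big(2a_i,1/\langle x\rangle\big),\qquad\eta_i=\langle\alpha_i\rangle,\qquad\lambda_i=\ell_i(\alpha_i).$$
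Thus $\mathcal E=\sum_i\lambda_i$. Since $\ell_i\ge\log2$, a term $O(\ell_i)$ absorbs a term $O(1)$. We will use the estimate
$$\langle x'-x\rangle\le16\theta_i\quad\Longrightarrow\quad|\Lambda(x')-\Lambda(x)|=O\big(\theta_i\ell_i(x)\big).\tag{3.7}$$
To see this, integrate $|\Lambda'(z)|\le\log(1/\langle z\rangle)$. If $\langle x\rangle\ge32\theta_i$, then $\langle z\rangle\ge\langle x\rangle/2$ along the path. Otherwise the integral is $O(\theta_i\log2a_i)$, and $\log2a_i=O(\ell_i(x))$.

For $0\le\alpha\le1$, define $h_\alpha(x)=\Lambda(x)+\Lambda(\alpha-x)$.

**Lemma 3.4.** *Let $s,t\in\mathcal H$ with $s<n$ and $t<N-n$. Write $x_i=y_i(s)$ and $y_i=y_i(t)$. Then*
$$\log u(s)=\sum_i\Big(\frac{h_{\alpha_i}(x_i)}{\theta_i}+O\big(\ell_i(\alpha_i-x_i)\big)\Big),$$
$$\log v(t)=\sum_i\Big(\frac{h_{1-\alpha_i}(y_i)}{\theta_i}+O\big(\ell_i(\alpha_i+y_i)\big)\Big),$$
$$\log|2\sin(\pi(s+t)a/N)|=\sum_iO\big(\ell_i(x_i+y_i)\big).$$

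*Proof.* By Lemmas 3.1 and 3.3(1), $\log Q(t)=-\sum_i\Lambda(y_i(t))/\theta_i+O(k)$. By Lemma 3.3(2), the $i$th digits of
$$n-s,\qquad N-n-t,\qquad s+t\pm\tfrac12$$
are within $7\theta_i$, modulo $1$, of $\alpha_i-x_i$, $1-\alpha_i-y_i$, and $x_i+y_i$, respectively. The first two claims now follow from (3.7). So does the third, because
$$|2\sin(\pi(s+t)a/N)|=Q(s+t+\tfrac12)/Q(s+t-\tfrac12).\qquad∎$$

The function $h_\alpha$ is largest at $\alpha/2$. We need quadratic bounds around this point.

**Lemma 3.5.** *Let $0\le\alpha\le1$ and $d=\langle x-\alpha/2\rangle$. Then*
$$h_\alpha(x)\le2\Lambda(\alpha/2)-\langle\alpha\rangle d^2.$$
*If $\alpha>0$ and $d\le\alpha/4$, then also $h_\alpha(x)\ge2\Lambda(\alpha/2)-2\pi^2d^2/\alpha$.*

*Proof.* We have $h_\alpha(x)=H(d)$, where $H(d)=\Lambda(\frac\alpha2+d)+\Lambda(\frac\alpha2-d)$. Put $X=\sin^2\pi(\frac\alpha2+d)$ and $Y=\sin^2\pi(\frac\alpha2-d)$. Then $-H'(d)=\frac12\log(X/Y)$ and $X-Y=\sin\pi\alpha\,\sin2\pi d\ge0$. Since $X\le1$,
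$$\frac{X-Y}2\le-H'(d)\le\frac{X-Y}{2Y}.$$
Integrating the left inequality gives
$$H(0)-H(d)\ge\frac{\sin\pi\alpha\,\sin^2\pi d}{2\pi}\ge\langle\alpha\rangle d^2.$$
For $d\le\alpha/4$ we have $Y\ge\alpha^2/4$, so $-H'(d)\le4\pi^2d/\alpha$. Integrating gives the second claim. ∎

## 4. Proofs of Theorem 1.1 and Corollaries 1.2–1.4

Put $R=\sum_i\rho(\alpha_i)/\theta_i$. We show that both bounds for $\|B\|$ in Lemma 2.2 have size $N^{-1/2}e^{R+O(\mathcal E)}$.

### 4.1. The lower bound

**Lemma 4.1.** *We have $\|u\|_2\|v\|_2\ge\sqrt N\,e^{R-O(\mathcal E)}$.*

*Proof.* We prove that
$$\|u\|_2^2\ge\sqrt N\exp\Big(\sum_i\frac{4\Lambda(\alpha_i/2)}{\theta_i}-O(\mathcal E)\Big).\tag{4.1}$$
Replacing $n$ by $N-n$ gives the same bound for $v$ with $1-\alpha_i$ in place of $\alpha_i$. (When $\alpha_i=0$, use $\Lambda(0)=\Lambda(\frac12)$.) The lemma then follows from (3.1).

Call $i$ *active* if $\alpha_i\ge16\theta_i$. Consider all $s\in\mathcal H$ whose digits $x_i$ satisfy
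$$\frac{\alpha_i}2-\sqrt{\alpha_i\theta_i}\le x_i\le\frac{\alpha_i}2\quad(i\text{ active}),\qquad0\le x_i<\theta_i\quad(i\text{ inactive}).$$

We first check that these $s$ are less than $n$. At an inactive index, $s_i=\frac12$ forces $s_{i-1}=\frac12$. So if no index is active, then $s=\frac12<n$. Otherwise let $i$ be the largest active index. Then $s_i=\frac12$, so $x_i=s_{i-1}\theta_i$, and Lemma 3.3(2) gives
$$sr_i/N\le x_i+2\theta_i<\alpha_i\le nr_i/N.$$

At an active index, $4\theta_i\le\sqrt{\alpha_i\theta_i}\le\alpha_i/4$ and $1/\alpha_i\le e^{\lambda_i}$. Hence there are at least
$$\tfrac12\sqrt{\alpha_i/\theta_i}\ge\theta_i^{-1/2}e^{-O(\lambda_i)}$$
choices of $x_i$. Each has $\langle\alpha_i-x_i\rangle\ge\eta_i/2$. Together with Lemma 3.5, this gives
$$\frac{h_{\alpha_i}(x_i)}{\theta_i}\ge\frac{2\Lambda(\alpha_i/2)}{\theta_i}-O(\lambda_i),\qquad\ell_i(\alpha_i-x_i)=O(\lambda_i).\tag{4.2}$$

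At an inactive index, $\log2a_i=O(\lambda_i)$. There is one choice of $x_i$, and $1\ge\theta_i^{-1/2}e^{-O(\lambda_i)}$. The numbers $x_i$, $\alpha_i-x_i$, and $\alpha_i/2$ are all within $16\theta_i$ of $0$, so (4.2) follows from (3.7).

By (3.6), we have selected at least $\sqrt N\,e^{-O(\mathcal E)}$ values of $s$. Applying Lemma 3.4 and (4.2) to each of them proves (4.1). ∎

### 4.2. The upper bound

The sine in Lemma 2.2 can be of order $1/N$, so a uniform bound on it would lose too much. We use instead that Lemma 3.4 controls it one digit at a time. At the peaks of $u$ and $v$, the digits satisfy $x_i+y_i\approx\frac12$, where the loss is bounded.

In the notation of Lemma 3.4, put
$$d_i=\Big\langle x_i-\frac{\alpha_i}2\Big\rangle,\qquad d_i'=\Big\langle y_i-\frac{1-\alpha_i}2\Big\rangle,\qquad D_i=\frac{\eta_i(d_i^2+d_i'^2)}{\theta_i}.$$

**Lemma 4.2.** *We have*
$$N^2|B_{ts}|^2\le\exp\Big(2R-\sum_iD_i+O(\mathcal E)\Big),\qquad\sum_{s,t\in\mathcal H}\exp\Big(-\frac12\sum_iD_i\Big)\le Ne^{O(\mathcal E)}.$$
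*In particular, $\|B\|_F\le N^{-1/2}e^{R+O(\mathcal E)}$.*

*Proof.* By Lemma 3.5 and (3.1),
$$\frac{h_{\alpha_i}(x_i)+h_{1-\alpha_i}(y_i)}{\theta_i}\le\frac{\rho(\alpha_i)}{\theta_i}-D_i.$$
We claim that each of the three errors at index $i$ in Lemma 3.4 is $O(\lambda_i+\log(1+D_i))$.

If $d_i,d_i'\le\eta_i/4$, then $\alpha_i-x_i$, $\alpha_i+y_i$, and $x_i+y_i$ are all at distance at least $\eta_i/4$ from $\mathbb Z$. The three values of $\ell_i$ are then at most $\lambda_i+\log4$.

Otherwise $D_i\ge\eta_i^3a_i/16$, and we use $\ell_i\le\log2a_i$. Either $\lambda_i=\log2a_i$, or $\lambda_i=\log(1/\eta_i)$ and $\log2a_i\le3\lambda_i+\log(32D_i)$. This proves the claim.

Since $O(\log(1+D_i))\le D_i/2+O(1)$, the first inequality follows from Lemmas 2.2 and 3.4.

For the second inequality, note that a set $(c+\theta_i\mathbb Z)\cap[0,1)$ has at most $2/\theta_i$ points. For any $b$ and any $j\ge0$, at most four of them satisfy $j\theta_i\le\langle x-b\rangle<(j+1)\theta_i$. The sum of $\exp(-\eta_i\langle x-b\rangle^2/2\theta_i)$ over this set is therefore
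$$O\Big(\min\big(\theta_i^{-1},(\eta_i\theta_i)^{-1/2}\big)\Big)\le\theta_i^{-1/2}e^{O(\lambda_i)}.$$
Now apply (3.6) to $s$ and to $t$. ∎

### 4.3. Proofs of the theorem and corollaries

*Proof of Theorem 1.1.* If $n=N$, then $\kappa=1$, all $\alpha_i$ vanish, and $\mathcal E=\sum_i\log2a_i\ge\log N$. So the claim holds.

For $n<N$, Lemmas 2.2, 4.1, and 4.2 give
$$\log\|B\|=R-\tfrac12\log N+O(\mathcal E),$$
and $R=\sum_ia_i\rho(\alpha_i)+O(k)$. By Lemma 2.1, it remains to show that $\log(N/n)\le\mathcal E$.

Let $\beta_i=\min(1,nr_i/N)$, so that $\beta_0=1$, $\beta_k=n/N$, and $\eta_i\le\beta_i$. Then
$$\beta_{i-1}/\beta_i\le\min(1/\theta_i,1/\eta_i)\le e^{\lambda_i}.$$
Multiplying over $i$ completes the proof. ∎

*Proof of Corollary 1.2.* For any fixed $C$,
$$a_i\rho(\alpha_i)+C\lambda_i\le a_i\rho(\tfrac12)+O(1).\tag{4.3}$$
Indeed, if $\eta_i\ge\frac14$, then $\lambda_i\le\log4$. Otherwise $\rho(\alpha_i)\le\rho(\frac14)<\rho(\frac12)$ and $\lambda_i\le\log2a_i$. This gives the upper bound for $K$.

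For the lower bound, use Lemma 3.3(3) to choose $t$ with $|y_i(t)-\frac12|\le\theta_i/2$ for all $i$, and put $n=t+\frac12$. By Lemma 3.3(2), $|\alpha_i-\frac12|\le3\theta_i$. Since $\rho$ is smooth near $\frac12$ and $\rho'(\frac12)=0$,
$$\lambda_i=O(1),\qquad a_i\rho(\alpha_i)=a_i\rho(\tfrac12)+O(1/a_i).\tag{4.4}$$
Theorem 1.1 now gives the lower bound.

As $n$ ranges over $1,\ldots,N$, the number $\alpha_i$ is uniformly distributed on the multiples of $1/M$ in $[0,1)$, where $M=N/\gcd(N,r_i)\ge a_i$. Hence the mean of $\lambda_i$ is $O(1)$. Since $\rho$ has bounded variation, the mean of $a_i\rho(\alpha_i)$ is $a_i\int_0^1\rho+O(1)$. Finally, (3.1) and the Fourier series of $\Lambda$ give
$$\int_0^1\rho(\alpha)\,d\alpha=\frac4{\pi^2}\sum_{m\text{ odd}}\frac1{m^3}=\frac{7\zeta(3)}{2\pi^2}.\qquad∎$$

*Proof of Corollary 1.3.* For (1), complex conjugation lets us assume that $2\le a\le(N-1)/2$. We have $r_{i-1}\ge a_i+r_i$ for $i<k$, and $r_{k-1}=a_k$. Hence $a_2+\cdots+a_k\le a$, and
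$$\Sigma(a/N)\le\frac{N-1}a+a\le\frac{N+3}2,$$
with equality for $a=2$. Now apply Corollary 1.2.

For (2), we use Rukavishnikova's law of large numbers [13] (see also [2]). It states that, for $a$ uniform among the reduced residues modulo $N$, the ratio $\Sigma(a/N)/(\log N\log\log N)$ tends to $12/\pi^2$ in probability. The claim follows from Corollary 1.2 and $k=O(\log N)$. ∎

*Proof of Corollary 1.4.* Suppose that $P_n(\theta)\ne0$, and let $p(z)=\prod_{j<n}(z-e(j\theta))$. By the $q$-binomial theorem, the coefficients of $p$ have moduli $P_n/(P_jP_{n-j})$. Dividing $p$ by one of its linear factors multiplies its largest coefficient modulus by a number in $[\frac12,n]$. The formula for the Lagrange polynomials therefore gives
$$\log\kappa(V_n(\theta))=\max_{0\le j\le n}\log\frac{P_n}{P_jP_{n-j}}+\max_{0\le j<n}\log\frac1{P_jP_{n-1-j}}+O(\log2n).\tag{4.5}$$

Let $a/N$ be the $k$th convergent of $\theta$, with denominator $N=q_k\ge2$. For $1\le l\le N/2$ we have $|l\theta-la/N|\le1/(2N)$. Also $\langle la/N\rangle=c/N$ for a positive integer $c$, and each $c$ occurs at most twice. Replacing $\theta$ by $a/N$ changes $\log|2\sin\pi l\theta|$ by at most $1/c$. So for $n\le N/2$ it changes (4.5) by $O(\log N)$.

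The estimate in Theorem 1.1 is symmetric under $n\mapsto N-n$. Also, the two continued fraction expansions of a rational number have the same sum. Corollary 1.2 thus gives
$$\max_{n\le q_k/2}\log\kappa(V_n(\theta))=\frac{2G}\pi\,kA_k+O(\log q_k),\qquad A_k=\frac{a_1+\cdots+a_k}k.$$
Moreover, $\log q_k\le\sum_{i\le k}\log(1+a_i)\le k\log(1+A_k)$.

If $\kappa(V_n(\theta))$ is polynomially bounded, these estimates bound $A_k$ by a fixed multiple of $\log(1+A_k)$. Hence $A_k$ is bounded. Conversely, suppose that $A_k$ is bounded. Given $n\ge2$, the least $k$ with $q_k\ge2n$ is $O(\log n)$, so $\log\kappa(V_n(\theta))$ is at most a fixed multiple of $\log n$.

Finally, $A_k$ is unbounded for almost every $\theta$ [6]. ∎

## 5. The constant factor

In this section $k$ and $\delta$ are fixed, $\eta_i\ge\delta$ for all $i$, and $\min_ia_i\to\infty$. Implied constants may depend on $k$ and $\delta$. In particular, $\mathcal E=O(1)$ and $R=\sum_ia_i\rho(\alpha_i)+o(1)$.

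Call $s$ *central* if $d_i\le\theta_i^{2/5}$ for all $i$, and call $t$ central if $d_i'\le\theta_i^{2/5}$ for all $i$. By Lemma 3.3(2) with $i=k$, central indices eventually satisfy $s<n$ and $t<N-n$. Let $u_*$ and $v_*$ be the restrictions of $u$ and $v$ to central indices.

**Lemma 5.1.** *We have $\|u_*\|_2^2\|v_*\|_2^2\sim2^{-k}\,\Gamma^2Ne^{2R}$.*

*Proof.* Let $s$ be central, and let $x_i$ and $\tilde x_i$ be the digits of $s$ and $n-s$. By definition,
$$\tilde x_i\equiv\alpha_i-x_i+\theta_i\big(\epsilon_{i-1}(s)+\epsilon_{i-1}(n-s)\big)\pmod1.$$
The right side is $\alpha_i/2+o(1)$, so this congruence is an equality. The recurrence in Lemma 3.3(2) then gives $\epsilon_i(s)+\epsilon_i(n-s)=1-\alpha_i+o(1)$. Hence
$$\tilde x_i=\alpha_i-x_i+\theta_i(\gamma_i+o(1)),\qquad\gamma_1=0,\quad\gamma_i=1-\alpha_{i-1}\ \ (i\ge2).$$

Put $c_i=\cot(\pi\alpha_i/2)$. Lemma 3.3(1), the second bound in Lemma 3.1, and Taylor expansion at $\alpha_i/2$ give, uniformly in central $s$,
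$$\log u(s)=\sum_i\Big(\frac{2\Lambda(\alpha_i/2)-\pi c_id_i^2}{\theta_i}-\gamma_i\log\Big(2\sin\frac{\pi\alpha_i}2\Big)\Big)+o(1).$$
The sum of $\exp(-2\pi c_id_i^2/\theta_i)$ over the points of $c+\theta_i\mathbb Z$ within $\theta_i^{2/5}$ of $\alpha_i/2$ is a Gaussian Riemann sum. It is asymptotic to $(2c_i\theta_i)^{-1/2}$, uniformly in $c$. So (3.6) gives
$$\|u_*\|_2^2\sim\prod_{i=1}^k\frac{e^{4\Lambda(\alpha_i/2)/\theta_i}}{\sqrt{2c_i\theta_i}}\Big(2\sin\frac{\pi\alpha_i}2\Big)^{-2\gamma_i}.$$
The same formula holds for $v_*$ with every $\alpha_i$ replaced by $1-\alpha_i$, which replaces $c_i$ by $1/c_i$. Multiplying the two formulas and using (3.1) proves the lemma. ∎

**Lemma 5.2.** *We have $\|V\|\sim\sqrt N$.*

*Proof.* The denominator $b$ of the penultimate convergent of $a/N$ satisfies $b\le N/a_k$ and $ab\equiv\pm1\pmod N$. So the nodes $1,w^b,w^{2b},\ldots$ of $V$ form a run of $L\ge n/b\ge\delta a_k$ consecutive $N$th roots of unity.

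Let $z_0$ be a middle node of this run, and put $f(z)=\sum_{l<n}(z/z_0)^l$. The sum of $|f|^2$ over all $N$th roots of unity is $nN$. At a root $c$ steps from $z_0$ we have $|f|\le N/(2c)$. The roots outside the run therefore contribute $O(N^2/L)=o(nN)$. Hence $\|V\|^2\ge(1-o(1))N$, while $\|V\|^2\le N$. ∎

*Proof of Theorem 1.5.* If $s$ or $t$ is not central, then $\sum_iD_i\ge\delta\min_ia_i^{1/5}\to\infty$. By Lemma 4.2, these pairs contribute $o(Ne^{2R})$ to $N^2\|B\|_F^2$.

For central pairs, $(s+t)a/N\equiv x_1+y_1=\frac12+o(1)\pmod1$. The factor $|2\sin(\pi(s+t)a/N)|$ in Lemma 2.2 therefore tends to $2$. By Lemmas 2.2 and 5.1,
$$\frac{\|u_*\|_2\|v_*\|_2}{2N}\le\|B\|\le\|B\|_F\le(1+o(1))\frac{\|u_*\|_2\|v_*\|_2}{2N}.$$
Hence $\|B\|\sim2^{-1-k/2}\,\Gamma N^{-1/2}e^R$. This tends to infinity, because $N\le\prod_i2a_i$ and $\rho(\alpha_i)\ge\rho(\delta)>0$. Lemmas 2.1 and 5.2 now give $\kappa(V)\sim\|B\|$, which is the first claim.

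For the second claim, let $n$ attain $K(a/N)$. By Theorem 1.1 and Corollary 1.2, there is an absolute constant $C$ such that
$$\sum_i\Big(a_i\big(\rho(\tfrac12)-\rho(\alpha_i)\big)-C\lambda_i\Big)\le O(1).$$
Each summand is bounded below by (4.3), so each is also bounded above. Since $\lambda_i\le\log2a_i$, this forces $\alpha_i\to\frac12$. The first claim therefore applies, with $\Gamma\to2^{-(k-1)/2}$, and gives the required upper bound for $K(a/N)$. Applying the first claim to the size $n$ in (4.4) gives the matching lower bound. ∎
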